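# Guarding a Target Area from Cooperative Attackers: The Capturable Set and a Sharp Criterion for Straight-Line Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a game in $\mathbb R^n$, $n\ge2$, in which one defender captures $m$ slower attackers in a prescribed order. The attackers have different speeds and weights, and minimize the weighted sum of their proximities to a target at capture. Lee, Das, Shishika and Bakolas proposed the optimal value $V$ of a nonconvex program as the Value of this game wherever the minimizer is unique and its capture points avoid the target. We show by example that these conditions do not suffice, and replace them with a global theory. First, we determine the capturable set for every closed target. Second, for a class of proximity functions that includes the smooth convex ones, we prove that $V$ is the Value throughout the capturable set of every phase exactly when convexifying one phase never lowers it. Third, we show that $V$ is the Value for all speeds and weights when the proximity function is concave, which covers half-spaces. When proximity is distance, we give explicit inequalities on speeds and weights that are necessary and sufficient for $V$ to be the Value, in the same sense, for all closed targets. For two attackers this threshold is sharp for each compact target.

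## I. Introduction

In a target guarding game, a defender tries to intercept attackers as far as possible from a protected set [2]. Against one slower attacker the solution is geometric. Parallel pursuit confines the attacker to its initial Apollonius ball [3], and position feedback confines it to any neighborhood of that ball [4]. The resulting value has been verified for convex targets [5] and for nonconvex terminal costs [6]. Discrete-time pursuit with positive capture radii is treated in [7].

Less is known when one defender must capture several attackers in turn. Barriers, values and singular surfaces for two attackers and a half-plane are studied in [8]–[11], and noncooperating attackers in [12], [13]. When the cost is total capture time, the problem goes back to [14], and parallel pursuit is used in [15], [16] to reduce it to straight-line evasion.

The closest work is that of Lee, Das, Shishika and Bakolas [1], who allow any number of cooperating attackers, unequal speeds and weights, and a smooth convex proximity function. They introduce a program over capture points, with optimal value $V$. Their Theorem 2 concerns states where the minimizer is unique and its points lie outside the target. It asserts that $V$ solves the Isaacs equation there and that steering at the optimal points is an equilibrium. That verification is local, and the attackers can steer the game to states where it does not apply. We show that they can gain by doing so.

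Our contributions are the following. (i) We find the capturable set for any closed target and any $m$ (Theorem 1). (ii) Under a regularity assumption met by smooth convex functions and by distance functions, we give a necessary and sufficient condition for $V$ to be the Value on the capturable sets of all phases (Theorem 2). It needs no uniqueness or second-order hypothesis. (iii) We prove equilibrium for concave proximity functions and under an explicit slope condition, and bound the error of $V$ for Lipschitz ones (Theorem 3). (iv) For distance payoffs we show that the slope condition is sharp over the class of closed targets, and for each compact target if $m=2$ (Theorem 4).

The program and its decomposition into phases come from [1], and parallel pursuit from [3]. The principle that an open-loop value is the Value only under a regularity condition is classical [17]. All results used below are proved here.

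Section II sets up the game, and Section III analyzes one phase. Section IV contains the theorems. Section V gives a counterexample to the equilibrium claim of [1], and Section VI concludes.

## II. Problem Formulation

### A. Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $[m]=\{1,\dots,m\}$. A vector $g$ is a *supergradient* of $F$ at $y$ if $F(y')\le F(y)+\langle g,y'-y\rangle+o(\|y'-y\|)$.

### B. Problem Statement

A defender $D$ and attackers $A_1,\dots,A_m$ move in $\mathbb R^n$, $n\ge2$, with measurable velocities:
$$\dot x_i=a_i,\quad\|a_i\|\le\nu_i,\qquad \dot x_D=v,\quad\|v\|\le1,$$
where $0<\nu_i<1$. Let $\mathcal V$ be the set of admissible $\mathbf a=(a_1,\dots,a_m)$. The state is $\mathbf x=(\mathbf x_A;x_D)$, with $\mathbf x_A=(x_1,\dots,x_m)$. Positions without a time argument are initial positions.

The proximity function $h:\mathbb R^n\to\mathbb R$ is continuous, and the target $\mathcal T=\{h\le0\}$ is nonempty. Put $t_0=0$, $t_i=\inf\{t\ge t_{i-1}:x_D(t)=x_i(t)\}$ and $p_i=x_i(t_i)$. The attackers minimize, and $D$ maximizes,
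$$J=f(\mathbf p)=\sum_{i=1}^m\theta_ih(p_i),\qquad\theta_i>0,$$
with $J=-\infty$ if some $t_i$ is infinite. Play continues inside $\mathcal T$, so $J$ is always defined. The next assumption is used only where it is named.

**Assumption 1.** The function $h$ has a nonzero supergradient at every point outside $\mathcal T$.

It holds for differentiable convex $h$, which includes the setting of [1]. It also holds for $h=\operatorname{dist}(\cdot,\mathcal T)$ with $\mathcal T$ closed, because $h\le\|\cdot-y_0\|$ for a nearest point $y_0$.

A defender strategy is a nonanticipative map from attacker inputs to defender inputs. This includes every feedback law that produces a unique motion against each attacker input. The *Value* $U(\mathbf x)$ is the supremum over such strategies of the infimum of $J$ over attacker inputs. The *capturable set* $\mathcal X$ consists of the states from which some strategy captures every attacker before it touches $\mathcal T$.

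With $p_0=x_D$, the program of [1] is
$$V(\mathbf x)=\min_{\mathbf p\in\mathcal A(\mathbf x)}f(\mathbf p),\qquad \mathcal A(\mathbf x)=\Big\{\mathbf p:\|p_j-x_j\|\le\nu_j\sum_{k=1}^j\|p_k-p_{k-1}\|,\ j\in[m]\Big\}.\tag{P}$$
Elements of $\mathcal A(\mathbf x)$ are *plans*. Let $R_j(\mathbf x)=\{p_j:\mathbf p\in\mathcal A(\mathbf x)\}$.

*Phase $i$* is the same game with only $A_i,\dots,A_m$ present. Its objects carry a superscript $(i)$, omitted for $i=1$. Statements about phase 1 apply to every phase after relabeling. In the empty phase $m+1$, every state is capturable and $V^{(m+1)}=0$. We call the geometric solution *exact* if $U^{(i)}=V^{(i)}$ on $\mathcal X^{(i)}$ for all $i\in[m]$.

**Problem 1.** Find $\mathcal X$, decide when the geometric solution is exact, and in that case find a saddle point.

## III. Preliminary: A Single Phase

Put $r=x_1-x_D$ and $\rho=\|r\|$. If $\rho>0$, let $e=r/\rho$ and call the line through $x_D$ and $x_1$ the *axis*. The equation $\|r+ta_1\|=t$ has the unique nonnegative solution
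$$\bar t(\mathbf x,\mathbf a)=\frac{\langle r,a_1\rangle+\sqrt{\langle r,a_1\rangle^2+(1-\|a_1\|^2)\|r\|^2}}{1-\|a_1\|^2},$$
and $\|r+ta_1\|\ge t$ exactly when $t\le\bar t$. The function $\bar t$ is continuous. It is convex and positively homogeneous in $r$, and smooth for $r\neq0$. It follows that the set
$$E(\mathbf x)=\{\mathbf w:\|w_j-x_j\|\le\nu_j\|w_1-x_D\|,\ j\in[m]\}$$
of attacker configurations at a straight-line capture of $A_1$ satisfies
$$E(\mathbf x)=\{\mathbf x_A+\bar t(\mathbf x,\mathbf a)\mathbf a:\mathbf a\in\mathcal V\}=\{\mathbf x_A+t\mathbf a:\mathbf a\in\mathcal V,\ 0\le t\le\bar t(\mathbf x,\mathbf a)\}.\tag{1}$$
Let $K(\mathbf x)=\operatorname{conv}E(\mathbf x)$.

On the Apollonius ball $B=\{y:\|y-x_1\|\le\nu_1\|y-x_D\|\}$, define
$$\tau(y)=\sqrt{\frac{\|y-x_D\|^2-\|y-x_1\|^2}{1-\nu_1^2}}.$$
Then $\tau(y)\ge\|y-x_D\|$, with equality exactly on $\partial B$. For $\rho>0$,
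$$\langle y-x_D,e\rangle=\frac{\rho^2+(1-\nu_1^2)\tau(y)^2}{2\rho}.\tag{2}$$
Thus $\tau$ is concave and depends only on the axial coordinate. Its range is $[\rho/(1+\nu_1),\rho/(1-\nu_1)]$, and the endpoints are attained at the two points of $\partial B$ on the axis. Differentiating (2), and maximizing $\tau-\langle y-x_D,e\rangle$ as a quadratic in $\tau$, gives
$$\|\nabla\tau\|\le\frac1{1-\nu_1},\qquad \tau(y)-\|y-x_D\|\le\frac{\nu_1^2\rho}{2(1-\nu_1^2)}.\tag{3}$$

**Lemma 1.** We have $K(\mathbf x)=\{\mathbf w:w_1\in B,\ \|w_j-x_j\|\le\nu_j\tau(w_1)\text{ for }j\ge2\}$. Each $\mathbf w\in K(\mathbf x)$ is a convex combination of two points $(y^\pm,w_2,\dots,w_m)\in E(\mathbf x)$ with $\|y^\pm-x_D\|=\tau(w_1)$.

*Proof.* If $\rho=0$, all the sets equal $\{\mathbf x_A\}$. Otherwise the displayed set is convex and contains $E(\mathbf x)$. Conversely, take a line through $w_1$ orthogonal to $e$, and let $y^\pm$ be its intersections with $\partial B$. Then $\|y^\pm-x_D\|=\tau(y^\pm)=\tau(w_1)$. ∎

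Let $a_1^\perp$ be the component of $a_1$ orthogonal to $e$. *Parallel pursuit* [3] is the strategy
$$v=a_1+k(a_1)e,\qquad k(a_1)=\sqrt{1-\|a_1^\perp\|^2}-\langle a_1,e\rangle\ge1-\nu_1,$$
with $e$ fixed at its initial value. It has $\|v\|=1$, and it captures $A_1$ when $\int_0^tk(a_1(s))\,ds$ reaches $\rho$. We write $\Pi$ for the strategy that restarts parallel pursuit after each capture.

**Lemma 2.** If $\rho>0$ and $\int_0^tk(a_1(s))\,ds\le\rho$, then $\mathbf x_A(t)\in K(\mathbf x)$.

*Proof.* Since $\bar t(\mathbf x,\mathbf a)=\rho/k(a_1)$,
$$\mathbf x_A(t)=\mathbf x_A+\int_0^t\frac{k(a_1(s))}{\rho}\,\bar t(\mathbf x,\mathbf a(s))\,\mathbf a(s)\,ds.$$
By (1), this is an average of points of $E(\mathbf x)$, with the remaining weight placed on $\mathbf x_A\in E(\mathbf x)$. ∎

## IV. Main Results

### A. Optimization Formulation and the Capturable Set

A configuration $\mathbf w$ at the first capture starts phase 2 from $\mathbf w^+=(w_2,\dots,w_m;w_1)$. Define
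$$\Phi(\mathbf w)=\theta_1h(w_1)+V^{(2)}(\mathbf w^+).$$
Say that $\mathbf q=(q_2,\dots,q_m)$ is *feasible from* $(y,t)$ if, with $q_1=y$,
$$\|q_j-x_j\|\le\nu_j\Big(t+\sum_{k=2}^j\|q_k-q_{k-1}\|\Big),\qquad j\ge2.$$
Equivalently, $\mathbf q\in\mathcal A^{(2)}(w_2,\dots,w_m;y)$ for some points with $\|w_j-x_j\|\le\nu_jt$. One implication is the triangle inequality. For the other, choose $w_j$ on the segment $[x_j,q_j]$. Hence
$$\mathcal A(\mathbf x)=\{(w_1,\mathbf q):\mathbf w\in E(\mathbf x),\ \mathbf q\in\mathcal A^{(2)}(\mathbf w^+)\},\qquad V(\mathbf x)=\min_{E(\mathbf x)}\Phi.\tag{4}$$
By (1), (4) and induction, $\mathcal A(\mathbf x)$ is compact and depends continuously on $\mathbf x$, so $V$ is continuous.

Replacing $E$ by $K$ in (4) gives, by Lemma 1, the set
$$\hat{\mathcal A}(\mathbf x)=\{(y,\mathbf q):y\in B,\ \mathbf q\text{ feasible from }(y,\tau(y))\}.$$
Define the *convexification gap*
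$$G(\mathbf x)=\min_{E(\mathbf x)}\Phi-\min_{K(\mathbf x)}\Phi=V(\mathbf x)-\min_{\hat{\mathcal A}(\mathbf x)}f\ \ge0.$$

A *chain* from $\mathbf x$ is a sequence $\mathbf w^i\in K^{(i)}(\mathbf y^i)$, $i\in[m]$, where $\mathbf y^1=\mathbf x$ and $\mathbf y^{i+1}=(\mathbf w^i)^+$. Its capture point $p_i$ is the position of $A_i$ in $\mathbf w^i$. By Lemma 2, every play under $\Pi$ produces a chain. Summing the inequalities $\Phi^{(i)}(\mathbf w^i)\ge V^{(i)}(\mathbf y^i)-G^{(i)}(\mathbf y^i)$ gives
$$f(\mathbf p)\ge V(\mathbf x)-\sum_{i=1}^mG^{(i)}(\mathbf y^i).\tag{5}$$

In *straight-line play* to a plan $\mathbf p$, each $A_j$ runs to $p_j$ at full speed and waits there.

**Lemma 3.** Under straight-line play to $\mathbf p\in\mathcal A(\mathbf x)$, the attacker $A_j$ can be captured only at $p_j$. In particular, $U\le V$.

*Proof.* Let $\ell_j=\sum_{k\le j}\|p_k-p_{k-1}\|$. Assume inductively that $D$ is at $p_{j-1}$ at time $t_{j-1}\ge\ell_{j-1}$. If $A_j$ is captured at $y$, then $\ell_j\le t_j+\|p_j-y\|$. If $y\ne p_j$, then also $\ell_j\ge\|p_j-x_j\|/\nu_j=t_j+\|p_j-y\|/\nu_j$, a contradiction. So $y=p_j$ and $t_j\ge\ell_j$. ∎

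**Theorem 1.** From any state $\mathbf x$ and against any attacker input, $\Pi$ captures all attackers, and

1. $x_j(t)\in R_j(\mathbf x)$ for all $j$ and all $t\le t_j$;
2. the vector of capture points lies in $\operatorname{conv}\mathcal A(\mathbf x)$.

Consequently,
$$\mathcal X=\{\mathbf x:R_j(\mathbf x)\cap\mathcal T=\emptyset\text{ for all }j\in[m]\},$$
and $\Pi$ wins from every state of $\mathcal X$.

*Proof.* 1) Standing still is always feasible, so $R_1(\mathbf x)=B$. Let $\mathbf w\in K(\mathbf x)$ and $\mathbf q\in\mathcal A^{(2)}(\mathbf w^+)$. By convexity of the norm, one of the points $y^\pm$ of Lemma 1, say $y$, satisfies $\|q_2-y\|\ge\|q_2-w_1\|$. Since $\|y-x_D\|=\tau(w_1)$, we get $(y,\mathbf q)\in\mathcal A(\mathbf x)$. Therefore
$$\hat{\mathcal A}(\mathbf x)\subset R_1(\mathbf x)\times\dots\times R_m(\mathbf x),\qquad w_j\in R_j^{(2)}(\mathbf w^+)\subset R_j(\mathbf x)\quad(j\ge2).\tag{6}$$
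Lemma 2 and induction on $m$ give the claim.

2) Let $\mathbf x=\alpha\mathbf x'+(1-\alpha)\mathbf x''$ with $\alpha\in[0,1]$. By convexity of $\bar t$, any $t\in[0,\bar t(\mathbf x,\mathbf a)]$ equals $\alpha t'+(1-\alpha)t''$ for some $t'\in[0,\bar t(\mathbf x',\mathbf a)]$ and $t''\in[0,\bar t(\mathbf x'',\mathbf a)]$. So (1) gives $E(\mathbf x)\subset\alpha E(\mathbf x')+(1-\alpha)E(\mathbf x'')$. The map $\mathbf w\mapsto\mathbf w^+$ is linear, so (4) and induction give
$$\mathcal A(\mathbf x)\subset\alpha\mathcal A(\mathbf x')+(1-\alpha)\mathcal A(\mathbf x'').\tag{7}$$

Now take any chain with first element $\mathbf w$ and capture points $(w_1,\mathbf q)$. Write $\mathbf w=\alpha\mathbf w'+(1-\alpha)\mathbf w''$ with $\mathbf w',\mathbf w''\in E(\mathbf x)$. By induction and (7),
$$\mathbf q\in\operatorname{conv}\mathcal A^{(2)}(\mathbf w^+)\subset\alpha\operatorname{conv}\mathcal A^{(2)}(\mathbf w'^+)+(1-\alpha)\operatorname{conv}\mathcal A^{(2)}(\mathbf w''^+).$$
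By (4), $(w_1,\mathbf q)\in\operatorname{conv}\mathcal A(\mathbf x)$.

If every $R_j(\mathbf x)$ misses $\mathcal T$, then $\Pi$ wins by 1). Otherwise some plan has $p_j\in\mathcal T$, and Lemma 3 shows that $D$ cannot win. ∎

**Remark 1.** The set $\mathcal X$ is open and does not depend on the weights. The set proposed in [1] only requires the minimizers of (P) to avoid $\mathcal T$. It contains $\mathcal X$ and can be strictly larger (Section V).

### B. Criterion for Equilibrium

For $\mathbf w\in E(\mathbf x)$, let $\hat{\mathbf w}=(\mathbf w;w_1)$ be the corresponding state at capture. Put $\mathbf x^\sigma=\hat{\mathbf w}+\sigma(\mathbf x-\hat{\mathbf w})$ for $\sigma\in[0,1]$. Homogeneity of $\bar t$ gives
$$E(\mathbf x^\sigma)=\mathbf w+\sigma\,(E(\mathbf x)-\mathbf w)\subset K(\mathbf x).\tag{8}$$
By (6), $\mathbf x\in\mathcal X$ implies $\mathbf x^\sigma\in\mathcal X$.

**Lemma 4 (feint).** Let Assumption 1 hold, and let $\mathbf x\in\mathcal X$ with $\rho>0$. Form $\mathbf x^\sigma$ from a minimizer $\mathbf w$ of $\Phi$ on $E(\mathbf x)$. Suppose $V(\mathbf x^\sigma)<V(\mathbf x)$ for some $\sigma\in(0,1)$. Then for some $\eta>0$ the attackers can secure $J\le V(\mathbf x)-\eta$ against every defender motion, by observing $D$ at one instant. In particular, $U(\mathbf x)<V(\mathbf x)$.

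*Proof.* Let $t^*=\|w_1-x_D\|>0$. The attackers use the constant velocity $(\mathbf w-\mathbf x_A)/t^*$ until time $s=(1-\sigma)t^*$. No capture occurs meanwhile, because
$$\|w_1-x_D(t)\|\ge t^*-t>\|w_1-x_1(t)\|.$$
Let $y$ be the position of $D$ at time $s$, and let $\mathbf z(y)$ be the state. The attackers now switch to straight-line play to a minimizer of (P) at $\mathbf z(y)$, which secures $J\le V(\mathbf z(y))$.

If $\|w_1-y\|=\sigma t^*$, then $\mathbf z(y)=\mathbf x^\sigma$, so $V(\mathbf z(y))<V(\mathbf x)$. Otherwise $\|w_1-y\|>\sigma t^*$. Take $\mathbf q$ optimal at $\mathbf w^+$. The plan $(w_1,\mathbf q)$ has cost $V(\mathbf x)$ and satisfies every constraint at $\mathbf z(y)$ strictly. Since $w_1\notin\mathcal T$, a small shift of $w_1$ lowers the cost. So again $V(\mathbf z(y))<V(\mathbf x)$.

The point $y$ ranges over a compact ball and $V$ is continuous, so the loss is uniform. ∎

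**Theorem 2.** Under Assumption 1, the following are equivalent.

1. The geometric solution is exact.
2. $G^{(i)}=0$ on $\mathcal X^{(i)}$ for every $i\in[m]$.
3. In every phase $i$ and at every state of $\mathcal X^{(i)}$, straight-line play to any minimizer of (P) and the strategy $\Pi$ form a saddle point with payoff $V^{(i)}$.

*Proof.* Assume 2). By (6), a chain from a capturable state visits only capturable states. So (5) shows that $\Pi$ secures $J\ge V$, and Lemma 3 gives 3). Clearly 3) implies 1). Now assume 1). We prove 2) for an arbitrary phase, relabeled as the first.

*Step 1: Supergradients exist.* We claim that for $\mathbf x\in\mathcal X$, the function $\Phi$ has a supergradient at every point of $E(\mathbf x)$, and $V$ has one at $\mathbf x$. The first claim follows from Assumption 1 and the second claim for phase 2. For the second, let $\mathbf x_A+\bar t(\mathbf x,\mathbf a)\mathbf a$ minimize $\Phi$ on $E(\mathbf x)$. Then
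$$V(\mathbf x')\le\Phi\big(\mathbf x_A'+\bar t(\mathbf x',\mathbf a)\mathbf a\big),$$
with equality at $\mathbf x'=\mathbf x$. The inner map is smooth near $\mathbf x$ if $\rho>0$. If $\rho=0$, use $V(\mathbf x')\le\Phi(\mathbf x_A')$ instead. Backward induction on the phase proves both claims.

*Step 2: A variational inequality.* Let $\mathbf x\in\mathcal X$ with $\rho>0$. Let $\mathbf w^*$ minimize $\Phi$ on $E(\mathbf x)$, and let $g$ be a supergradient there. Form $\mathbf x^\sigma$ from $\mathbf w^*$. For $\mathbf w\in E(\mathbf x)$, (8) and Lemma 4 give
$$\Phi(\mathbf w^*+\sigma(\mathbf w-\mathbf w^*))\ge V(\mathbf x^\sigma)\ge V(\mathbf x)=\Phi(\mathbf w^*).$$
Letting $\sigma\downarrow0$ yields
$$\langle g,\mathbf w-\mathbf w^*\rangle\ge0\qquad\text{for all }\mathbf w\in E(\mathbf x).\tag{9}$$

*Step 3: Monotonicity.* Now form $\mathbf x^\sigma$ from an arbitrary $\mathbf w\in E(\mathbf x)$, and put $\varphi(\sigma)=V(\mathbf x^\sigma)$. Fix $\sigma\in(0,1)$. By (8), a minimizer on $E(\mathbf x^\sigma)$ has the form $\mathbf w^*=\mathbf w+\sigma(\mathbf w'-\mathbf w)$ with $\mathbf w'\in E(\mathbf x)$. Let $g$ be a supergradient there. Since $\mathbf w\in E(\mathbf x^\sigma)$, applying (9) at $\mathbf x^\sigma$ gives $\langle g,\mathbf w'-\mathbf w\rangle\le0$. Thus, as $\delta\downarrow0$,
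$$\varphi(\sigma+\delta)\le\Phi(\mathbf w^*+\delta(\mathbf w'-\mathbf w))\le\varphi(\sigma)+o(\delta).$$
A continuous function with nonpositive upper right derivative is nonincreasing. Hence $V(\mathbf x^\sigma)\ge V(\mathbf x)$ for all $\sigma\in[0,1]$. This also holds if $\rho=0$, since then $\mathbf x^\sigma=\mathbf x$.

*Step 4: Convex combinations.* We show by induction on $N$ that $\Phi(\mathbf z)\ge V(\mathbf x)$ whenever $\mathbf x\in\mathcal X$ and $\mathbf z$ is a convex combination of $N$ points of $E(\mathbf x)$. The case $N=1$ is (4). For $N>1$, let one of the points be $\mathbf w$, with weight $1-\sigma$. By (8), $\mathbf z$ is a convex combination of $N-1$ points of $E(\mathbf x^\sigma)$. So $\Phi(\mathbf z)\ge V(\mathbf x^\sigma)\ge V(\mathbf x)$. Therefore $G(\mathbf x)=0$. ∎

**Remark 2.** Under these conditions, $V$ is a viscosity solution of the Isaacs equation
$$\|\nabla_{x_D}V\|-\sum_i\nu_i\|\nabla_{x_i}V\|=0$$
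on all of $\mathcal X\cap\{\rho>0\}$, including states with several minimizers. Against any constant $\mathbf a$, the strategy $\Pi$ follows a segment $\mathbf x^\sigma$, on which $V\ge V(\mathbf x)$. This gives "$\ge0$" for test functions touching from above. The attacker velocity in Lemma 4 keeps $\mathbf w$ in $E$ against every $v$, which gives "$\le0$" for test functions touching from below.

**Remark 3.** If all constraints are active at the chosen minimizer, the saddle-point path of $D$ is the polygon $x_D,p_1,\dots,p_m$ predicted in [1].

### C. Explicit Conditions for Equilibrium

Fix a state $\mathbf x$. Suppose $h$ is $L_j$-Lipschitz on $R_j(\mathbf x)$, and choose $\mu_j\ge0$ with
$$\limsup_{y'\to y}\frac{\max\{h(y)-h(y'),0\}}{\|y-y'\|}\ge\mu_j\qquad\text{for all }y\in R_j(\mathbf x).$$
Define
$$\Lambda_{m+1}=0,\qquad\Lambda_j=\frac{\nu_j\theta_jL_j+(1+\nu_j)\Lambda_{j+1}}{1-\nu_j},\qquad\kappa_j=\frac{2-\nu_j}{1-\nu_j}.\tag{10}$$
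Let $\Delta$ be the diameter of $\{x_D\}\cup\bigcup_jR_j(\mathbf x)$.

**Theorem 3.** Let $\mathbf x$ be any state.

1. If $h$ is concave, then $U(\mathbf x)=V(\mathbf x)$ for all speeds and weights.
2. With the constants above, let $I=\{i\in[m-1]:\theta_i\mu_i<\kappa_i\Lambda_{i+1}\}$. Then $\Pi$ secures
$$J\ge V(\mathbf x)-\Delta\sum_{i\in I}\frac{\nu_i^2\Lambda_{i+1}}{2(1-\nu_i^2)}.\tag{11}$$

If $h$ is concave or $I=\emptyset$, then straight-line play to any minimizer and $\Pi$ form a saddle point at $\mathbf x$.

*Proof.* 1) A concave $f$ has the same minimum on $\mathcal A(\mathbf x)$ as on its convex hull. Apply Theorem 1 and Lemma 3.

2) By (6), the same constants are valid at every state of a chain, and $\rho\le\Delta$ there. By (5), it suffices to prove two facts for one phase: always $G\le\nu_1^2\Lambda_2\rho/(2(1-\nu_1^2))$, and $G=0$ if $\theta_1\mu_1\ge\kappa_1\Lambda_2$.

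We first describe a repair. Let $\mathbf q$ be feasible from $(y,t+\delta)$, with $t,\delta\ge0$. We construct $\mathbf q'$ feasible from $(y,t)$ such that
$$\sum_{j\ge2}\theta_jL_j\|q_j'-q_j\|\le\Lambda_2\delta.\tag{12}$$
Put $\delta_2=\delta$. For $j=2,\dots,m$ in turn, move $q_j$ toward $x_j$ by $\nu_j\delta_j/(1-\nu_j)$, stopping at $x_j$ if it is reached. This removes a time deficit of at most $\delta_j$ from constraint $j$ and leaves the earlier constraints unchanged. It shortens each later path by at most twice the displacement. So the later deficits are at most $\delta_{j+1}=\delta_j(1+\nu_j)/(1-\nu_j)$. By (10),
$$\theta_jL_j\|q_j'-q_j\|\le\Lambda_j\delta_j-\Lambda_{j+1}\delta_{j+1},$$
and summing gives (12).

Let $(p_1,\mathbf q)$ minimize $f$ on $\hat{\mathcal A}(\mathbf x)$. All points compared below lie in $\hat{\mathcal A}(\mathbf x)$, so by (6) the Lipschitz bounds apply to them. Repairing with $y=p_1$, $t=\|p_1-x_D\|$ and $\delta=\tau(p_1)-t$ produces a plan in $\mathcal A(\mathbf x)$. With (3), this proves the first fact.

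Next suppose $\theta_1\mu_1>\kappa_1\Lambda_2$ and that $p_1$ is interior to $B$. For $y\in B$, (3) shows that $\mathbf q$ is feasible from $(y,\tau(y)+\kappa_1\|y-p_1\|)$. Repairing gives a point of $\hat{\mathcal A}(\mathbf x)$ whose cost exceeds the minimum by at most
$$\theta_1(h(y)-h(p_1))+\kappa_1\Lambda_2\|y-p_1\|.$$
This is negative for suitable $y$ near $p_1$, a contradiction. So $p_1\in\partial B$, the minimizer lies in $\mathcal A(\mathbf x)$, and $G=0$.

Finally, suppose $\theta_1\mu_1=\kappa_1\Lambda_2$. If $\Lambda_2=0$, the first fact gives $G=0$. Otherwise increase $\theta_1$ slightly and use the continuity of $G$ in $\theta_1$. ∎

**Remark 4.** Part 1 covers half-spaces with affine $h$, for every $m$ and $n\ge2$. For differentiable convex $h$ and $\mathbf x\in\mathcal X$, take $L_j$ and $\mu_j>0$ to be the maximum and minimum of $\|\nabla h\|$ on $R_j(\mathbf x)$. Then $I$ is empty once the attackers are slow enough. For fixed $m$ and bounded $L_j$ and $\Delta$, (11) also gives $V-U=O(\max_i\nu_i^3)$ as the speeds tend to zero, uniformly over weights that sum to one.

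### D. A Sharp Threshold for Distance Payoffs

In this subsection $h=\operatorname{dist}(\cdot,\mathcal T)$, and $\Lambda_j$ is given by (10) with $L_j=1$. Consider the condition
$$\theta_i\ge\frac{2-\nu_i}{1-\nu_i}\,\Lambda_{i+1}\qquad\text{for all }i\in[m-1].\tag{C}$$

**Theorem 4.**

1. If (C) holds, the geometric solution is exact for every nonempty closed target.
2. If (C) fails, it is not exact for some finite target.
3. If $m=2$ and (C) fails, it is not exact for any nonempty compact target.

Thus, for two attackers and any given compact target, the geometric solution is exact if and only if
$$\frac{\theta_1}{\theta_2}\ge\frac{\nu_2(2-\nu_1)}{(1-\nu_1)(1-\nu_2)}.$$
For two identical attackers this reads $\nu\le1-1/\sqrt2$. For $m$ identical attackers, (C) reads $\big(\frac{1+\nu}{1-\nu}\big)^{m-1}\le\frac{4-3\nu}{2-\nu}$.

The proof uses two lemmas. The first produces a gap from local data.

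**Lemma 5.** Let $m\ge2$, and let $\Psi$ be $C^2$ near $\mathbf w^0$, with gradient $(c,b_2,\dots,b_m)$ there and all $b_j\ne0$. Put $\Lambda=\sum_{j\ge2}\nu_j\|b_j\|$. Suppose that
$$\frac{\Lambda}{1+\nu_1}<\|c\|<\frac{\Lambda}{1-\nu_1}\tag{13}$$
and that $\nabla^2_{w_1w_1}\Psi(\mathbf w^0)$ is positive definite on $c^\perp$. Then there are states $\mathbf x$ arbitrarily close to $(\mathbf w^0;w_1^0)$ with $\min_{K(\mathbf x)}\Psi<\min_{E(\mathbf x)}\Psi$.

*Proof.* Let $Q$ be the quadratic form of the Hessian at $\mathbf w^0$. Put
$$e=\frac{c}{\|c\|},\qquad\tau_0=\frac{\Lambda}{(1-\nu_1^2)\|c\|},\qquad\zeta_j=-\nu_j\tau_0\frac{b_j}{\|b_j\|}\quad(j\ge2).$$
By (13), $1/(1+\nu_1)<\tau_0<1/(1-\nu_1)$. Let $\xi_0$ be the unique minimizer of $Q(\cdot,\boldsymbol\zeta)$ on $c^\perp$. Define a state $\bar{\mathbf x}$ by
$$\bar x_D=\xi_0-\tfrac12\big(1+(1-\nu_1^2)\tau_0^2\big)e,\qquad\bar x_1=\bar x_D+e,\qquad\bar x_j=0\quad(j\ge2).$$
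By (2), $\xi_0$ lies on the axis, $\tau(\xi_0)=\tau_0$, and $\xi_0$ is interior to $B$.

For $\mathbf w\in E(\bar{\mathbf x})$, (2) gives
$$\langle\nabla\Psi(\mathbf w^0),\mathbf w\rangle\ge\text{const}+\tfrac12\|c\|(1-\nu_1^2)\tau(w_1)^2-\Lambda\tau(w_1).$$
Equality holds exactly when $w_1\in\partial B$ and $w_j=-\nu_j\tau(w_1)b_j/\|b_j\|$ for $j\ge2$. The right side is smallest only at $\tau=\tau_0$. So the minimizers of this linear function on $E(\bar{\mathbf x})$ are the points $(\xi,\boldsymbol\zeta)$ with $\xi\in\partial B\cap c^\perp$. For all of them $\xi\ne\xi_0$.

Take $\mathbf x=(\mathbf w^0;w_1^0)+\varepsilon\bar{\mathbf x}$, so that $E(\mathbf x)=\mathbf w^0+\varepsilon E(\bar{\mathbf x})$. Let $\mathbf w^0+\varepsilon\mathbf w^\varepsilon$ minimize $\Psi$ on this set. Along a sequence $\varepsilon\downarrow0$, the points $\mathbf w^\varepsilon$ converge to a minimizer $(\xi,\boldsymbol\zeta)$ of the linear function.

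Obtain $\tilde{\mathbf w}^\varepsilon$ from $\mathbf w^\varepsilon$ by projecting its first block orthogonally onto the axis. This changes neither $\tau$ nor the linear function. By Lemma 1, $\tilde{\mathbf w}^\varepsilon\in K(\bar{\mathbf x})$, and $\tilde{\mathbf w}^\varepsilon\to(\xi_0,\boldsymbol\zeta)$. Therefore
$$\Psi(\mathbf w^0+\varepsilon\mathbf w^\varepsilon)-\Psi(\mathbf w^0+\varepsilon\tilde{\mathbf w}^\varepsilon)=\tfrac12\varepsilon^2\big(Q(\xi,\boldsymbol\zeta)-Q(\xi_0,\boldsymbol\zeta)\big)+o(\varepsilon^2),$$
which is positive for small $\varepsilon$. ∎

The second lemma shows that distant attackers can act as a linear terminal cost whose slope is exactly $\Lambda_i$.

**Lemma 6.** For each $i\in[m+1]$ and unit vector $d$, there are nonzero vectors $b_i,\dots,b_m$ with $\sum_j\nu_j\|b_j\|=\Lambda_i$ and the following property. Given $M,\varepsilon>0$, there exist points $\bar x_i,\dots,\bar x_m$, a constant $C_0$, and a finite set $F\subset\{\|y\|>2M\}$ such that
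$$\mathbf x\in\mathcal X^{(i)}\quad\text{and}\quad\Big|V^{(i)}(\mathbf x)-C_0-\Lambda_i\langle d,y\rangle-\sum_{j\ge i}\langle b_j,\zeta_j\rangle\Big|\le\varepsilon.$$
This holds for every target $F\cup F'$ with $F'\subset\{\|y\|\le M\}$ finite, and every state $\mathbf x=(\bar x_i+\zeta_i,\dots,\bar x_m+\zeta_m;y)$ with $\|\zeta_j\|,\|y\|\le M$.

*Proof.* We use backward induction. For $i=m+1$, take $F=\emptyset$. For the step, write $\nu=\nu_i$, $\theta=\theta_i$, $\Lambda'=\Lambda_{i+1}$ and $\eta=(1-\nu)/2$. Let $N$ be large; the implied constants below depend only on $M$ and the game parameters.

Apply the hypothesis for $i+1$ with $(-d,2N,\varepsilon/2)$, obtaining $b_j$, $\bar x_j$ for $j>i$ and a set $F_{i+1}$. Put
$$\bar x_i=(1-\nu)Nd,\qquad z=(1+\eta)Nd,\qquad F=F_{i+1}\cup\{z\}.$$
Every point $p$ of the Apollonius ball of $A_i$ satisfies $\frac{1-\nu}{1+\nu}s\le\|p-y\|\le s$, where
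$$s=\frac{\|\bar x_i+\zeta_i-y\|}{1-\nu}=N+\frac{\langle d,\zeta_i-y\rangle}{1-\nu}+O(1/N).$$
Hence the hypothesis, with $\{z\}\cup F'$ in place of $F'$, applies at $\mathbf w^+$ for every $\mathbf w\in E^{(i)}(\mathbf x)$. Minimize first over $w_{i+1},\dots,w_m$ in (4). Up to a constant and an error of at most $\varepsilon/2$, the value $V^{(i)}(\mathbf x)$ equals
$$\sum_{j>i}\langle b_j,\zeta_j\rangle+\min_p\Big[\theta h(p)-\Lambda'\big(\langle d,p\rangle+\|p-y\|\big)\Big].$$

Let $H=(1+\eta)N-\langle d,y\rangle-s=\eta N+O(1)$. Since $\langle d,p\rangle\le\langle d,y\rangle+s$, we have $\|p-z\|\ge H$. The distance from $p$ to $F'$ is at least $\frac{1-\nu}{1+\nu}N-O(1)>H$, and its distance to $F_{i+1}$ is at least $2N$. So $h(p)\ge H>0$. With the induction hypothesis, this gives $\mathbf x\in\mathcal X^{(i)}$.

It follows that the bracket is at least $\theta H-\Lambda'(\langle d,y\rangle+2s)$. Consider the point of the ball farthest from $y$. It has $\|p-y\|=s$ and $\langle d,p\rangle=\langle d,y\rangle+s+O(1/N)$, and its component orthogonal to $d$ is $O(1)$. So it attains the bound up to $O(1/N)$. The minimum is therefore
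$$\text{const}-(\theta+\Lambda')\langle d,y\rangle-\frac{\theta+2\Lambda'}{1-\nu}\langle d,\zeta_i-y\rangle+O(1/N).$$
By (10), the coefficient of $\langle d,y\rangle$ is $\Lambda_i$. The vector $b_i=-(\theta+2\Lambda')d/(1-\nu)$ satisfies $\nu\|b_i\|=\Lambda_i-\Lambda'$. Taking $N$ large completes the induction. ∎

*Proof of Theorem 4.* 1) At a capturable state we may take $L_j=\mu_j=1$. Apply Theorem 3 in each phase.

For the other parts, Theorem 2 reduces the task to finding a capturable state with a positive gap. We use the following observation. If $\Lambda>0$ and $\theta_1<\kappa_1\Lambda$, there are unit vectors $y_0,d$ such that
$$c=\theta_1y_0+\Lambda d\ \text{ satisfies (13), and }\ \langle c,y_0\rangle\ne0.\tag{14}$$
Indeed, as the angle between $y_0$ and $d$ varies, $\|c\|$ covers $[\,|\theta_1-\Lambda|,\theta_1+\Lambda]$. This interval overlaps the one in (13) in a nondegenerate interval, and $\langle c,y_0\rangle$ vanishes for at most one angle. Under (14), the Hessian $\theta_1(\mathrm{Id}-y_0y_0^\top)$ of $\theta_1\|\cdot\|$ at $y_0$ is positive definite on $c^\perp$.

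2) Pass to a phase at which (C) fails and relabel it as the first. Choose $y_0,d$ by (14) with $\Lambda=\Lambda_2$, and take $b_2,\dots,b_m$ from Lemma 6. Apply Lemma 5 at $\mathbf w^0=(y_0,0,\dots,0)$ to
$$\Psi(\mathbf w)=\theta_1\|w_1\|+\Lambda_2\langle d,w_1\rangle+\sum_{j\ge2}\langle b_j,w_j\rangle.$$
This gives a state with a gap $\gamma>0$ for $\Psi$, such that $w_1\ne0$ and all $\|w_j\|\le2$ on its set $K$.

Now use Lemma 6 with $M=2$, $\varepsilon=\gamma/3$ and $F'=\{0\}$, and translate each $A_j$, $j\ge2$, by $\bar x_j$. The new state is capturable for the target $F\cup\{0\}$. On its set $K$ we have $h(w_1)=\|w_1\|$, so $\Phi$ differs from the translated $\Psi+C_0$ by at most $\gamma/3$. Hence $G\ge\gamma/3$.

3) First let $\mathcal T=\{0\}$, and write $\nu=\nu_2$. The Apollonius ball of $A_2$ at $\mathbf w^+$ has center $(w_2-\nu^2w_1)/(1-\nu^2)$ and radius $\nu\|w_2-w_1\|/(1-\nu^2)$. It misses the origin exactly when $\|w_2\|>\nu\|w_1\|$. In that region $\Phi$ equals
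$$\Psi(\mathbf w)=\theta_1\|w_1\|+\theta_2\frac{\|w_2-\nu^2w_1\|-\nu\|w_2-w_1\|}{1-\nu^2}=\theta_1\|w_1\|+\beta(\mathbf w)\big(\|w_2\|-\nu\|w_1\|\big),$$
where
$$\beta(\mathbf w)=\frac{\theta_2(\|w_2\|+\nu\|w_1\|)}{\|w_2-\nu^2w_1\|+\nu\|w_2-w_1\|}.$$
It suffices to verify the hypotheses of Lemma 5 at a point of this region with $w_1\neq0$, since nearby states are capturable. These hypotheses are open conditions. Put $\Lambda^-=\theta_2\nu/(1+\nu)$, and recall that $\Lambda_2=\theta_2\nu/(1-\nu)$.

*Case $\theta_1<\kappa_1\Lambda^-$.* Choose $y_0,d$ by (14) with $\Lambda=\Lambda^-$, and take $\mathbf w^0=(y_0,Nd)$. As $N\to\infty$,
$$c\to\theta_1y_0+\Lambda^-d,\qquad\nu\|b_2\|\to\Lambda^-,\qquad\nabla^2_{w_1w_1}\Psi\to\theta_1(\mathrm{Id}-y_0y_0^\top).$$
So the hypotheses hold for large $N$.

*Case $\kappa_1\Lambda^-\le\theta_1<\kappa_1\Lambda_2$.* Choose $\Lambda\in(\Lambda^-,\Lambda_2)$ slightly above $\theta_1/\kappa_1$, so that
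$$\frac\Lambda{1+\nu_1}<\theta_1-\Lambda<\frac\Lambda{1-\nu_1}.$$
Choose $\mathbf w$ with $\|w_1\|=1$, $\|w_2\|=\nu$ and $\|w_2-w_1\|=\nu\theta_2/\Lambda\in(1-\nu,1+\nu)$. There $\Psi$ is smooth, $\beta=\Lambda/\nu$, and the factor $\|w_2\|-\nu\|w_1\|$ vanishes. Hence $\nu\|b_2\|=\Lambda$ and $c=(\theta_1-\Lambda)w_1$, and the Hessian on $c^\perp$ is $(\theta_1-\Lambda)\mathrm{Id}$. The hypotheses hold at this point, and they persist when $\|w_2\|$ is increased slightly.

We thus have a state $\mathbf x$, capturable for $\{0\}$, with a gap $\gamma>0$. Now let $\mathcal T$ be any nonempty compact set, contained in $\{\|y\|\le r_0\}$. Then $|\operatorname{dist}(y,\mathcal T)-\|y\||\le r_0$ for all $y$. The sets $E$, $K$ and $R_j$ scale linearly with the state. So for large $N$ the state $N\mathbf x$ is capturable for $\mathcal T$, and
$$G(N\mathbf x)\ge N\gamma-2r_0(\theta_1+\theta_2)>0.\qquad∎$$

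### E. Position Feedback

The strategy $\Pi$ uses the current velocity of the pursued attacker. This information can be dropped at an arbitrarily small cost, in the spirit of [4].

**Proposition 1.** Fix $\mathbf x$ and $\varepsilon>0$. Each lower bound on $J$ proved above for $\Pi$ is secured, up to $\varepsilon$, by a law that uses only current positions, the direction $e$ stored at the start of each phase, and a binary mode. If $\mathbf x\in\mathcal X$, the law can also be chosen to keep all attackers out of $\mathcal T$.

*Proof.* Fix $\delta>0$. In each phase, put $b=(x_1(t)-x_D(t))^\perp/\delta$ and use $v=b+\sqrt{1-\|b\|^2}\,e$ until $\langle x_1(t)-x_D(t),e\rangle=0$. Then run straight at the current position of the attacker.

In the first mode, $\delta\dot b=a_1^\perp-b$ and $b(0)=0$, so $\|b\|\le\nu_1$. The function $\psi(b)=1-\sqrt{1-\|b\|^2}$ is convex, so $\delta\frac{d}{dt}\psi(b)\le\psi(a_1^\perp)-\psi(b)$. Since $\psi\ge0$ and $\psi(0)=0$, we get $\int_0^t\psi(b)\le\int_0^t\psi(a_1^\perp)$. Hence
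$$\langle x_1(t)-x_D(t),e\rangle\le\rho-\int_0^tk(a_1(s))\,ds.$$
By Lemma 2, the first mode ends with $\mathbf x_A(t)\in K(\mathbf x)$. The separation is then at most $\nu_1\delta$, so the second mode lasts at most $\nu_1\delta/(1-\nu_1)$.

Each capture configuration is therefore within $O(\delta)$ of the set $K$ of its phase. Since $K$ is compact and depends continuously on the state, every sequence of plays with $\delta\to0$ has a subsequence whose capture configurations converge to a chain. All our lower bounds were proved for arbitrary chains, which gives the first claim.

If $\mathbf x\in\mathcal X$ and $\delta$ is small, the capture points are uniformly close to the compact sets $R_j(\mathbf x)$, and so lie outside $\mathcal T$. An attacker that touched $\mathcal T$ earlier could have stopped and been captured there, so this cannot happen either. ∎

## V. Numerical Example

We use the target of the simulations in [1], namely $n=2$ and $h(y)=\|y\|^2-4$. With $e=(1,0)$, take
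$$m=2,\quad\theta_1=\theta_2=\tfrac12,\quad\nu_2=\tfrac13,\quad x_D=0,\quad x_1=4(1+\nu_1)e,\quad x_2=-12e.$$

*The minimizer is unique and nondegenerate.* The constraints of (P) are
$$g_1=\|p_1-x_1\|/\nu_1-\|p_1\|\le0,\qquad g_2=3\|p_2-x_2\|-\|p_1\|-\|p_2-p_1\|\le0.$$
Both are active at $\mathbf p^*=(4e,-7e)$. The following bounds are equalities at $\mathbf p^*$:
$$\|p_1-x_1\|\ge\langle x_1-p_1,e\rangle,\qquad\|p_2-x_2\|\ge\langle p_2-x_2,e\rangle,$$
$$\|p_1\|\le\frac{\|p_1\|^2+16}{8},\qquad\|p_2-p_1\|\le\frac{\|p_2-p_1\|^2+121}{22}.$$
Put $\lambda_1=\nu_1/(1+\nu_1)$, $\lambda_2=7/2$ and $\boldsymbol\xi=\mathbf p-\mathbf p^*$. After substituting the bounds, the terms linear in $\boldsymbol\xi$ cancel, and
$$\begin{aligned}\|p_1\|^2+\|p_2\|^2+\lambda_1g_1+\lambda_2g_2&\ge65+\Big(1-\frac{\lambda_1+\lambda_2}8\Big)\|\xi_1\|^2+\|\xi_2\|^2-\frac7{44}\|\xi_1-\xi_2\|^2\\&\ge65+\frac2{11}\|\boldsymbol\xi\|^2.\end{aligned}$$
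So $\mathbf p^*$ is the unique global minimizer, and $V(\mathbf x)=28.5$. Both of its points lie outside $\mathcal T$. The constraint gradients are independent, the multipliers are positive, and the second-order sufficient condition holds. Every hypothesis of [1, Theorems 1 and 2] is met.

*For $\nu_1=1/2$, the state is capturable but $V$ is not its Value.* Every plan has $4\le\|p_1\|\le12$. Also $3(12-\|p_2\|)\le24+\|p_2\|$, so $\|p_2\|\ge3$. By Theorem 1, $\mathbf x\in\mathcal X$.

The optimal configuration at the first capture is $\mathbf w=(4e,-\frac{32}3e)$. For $\sigma=1/8$,
$$\mathbf x^\sigma=\big(4.25e,\,-\tfrac{65}6e;\ 3.5e\big).$$
Consider $q_1=(4.1,0.3)$ and $q_2=(-6.933,0)$. This plan is feasible at $\mathbf x^\sigma$, because
$$2\|q_1-4.25e\|=\|q_1-3.5e\|=\sqrt{0.45},\qquad 3\|q_2+\tfrac{65}6e\|=11.701<\sqrt{0.45}+11.033.$$
Its cost is below $28.49$. By Lemma 4, the attackers secure less than $28.5$ against every defender motion.

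The Isaacs computation of [1] is valid at this state. However, no defender policy that produces a motion against this feint guarantees $V$. So the equilibrium conclusion of [1, Theorem 2] needs a further hypothesis.

*For $\nu_1=3/4$, the state is not capturable.* The plan $(28e,0)$ is feasible, so $A_2$ can reach the center of the target. The state nevertheless belongs to the set proposed in [1].

## VI. Conclusion

For a prescribed capture order, parallel pursuit wins from every capturable state, for any closed target and any number of slower attackers. Under Assumption 1, it is also optimal on the capturable sets whenever the geometric solution is exact, and exactness is equivalent to the vanishing of a one-phase convexification gap. For distance payoffs, (C) is the precise condition for exactness over all closed targets. Two questions remain open. When the gap is positive, we bound the Value but do not compute it. For $m\ge3$, we do not know the best threshold within the class of convex targets.

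## References

[1] Y. Lee, G. Das, D. Shishika, and E. Bakolas, "Guarding a target area from a heterogeneous group of cooperative attackers," arXiv:2407.00762, 2024.

[2] R. Isaacs, *Differential Games*. Wiley, 1965.

[3] L. A. Petrosyan, *Differential Games of Pursuit*. World Scientific, 1993.

[4] M. Dorothy, D. Maity, D. Shishika, and A. Von Moll, "One Apollonius circle is enough for many pursuit-evasion games," *Automatica*, vol. 163, 111587, 2024.

[5] H. Fu and H. H.-T. Liu, "Justification of the geometric solution of a target defense game with faster defenders and a convex target area using the HJI equation," *Automatica*, vol. 149, 110811, 2023.

[6] W. Huang, L. Liang, N. Xu, and F. Deng, "Value of multiple-pursuer single-evader pursuit-evasion game with terminal cost of evader's position: Relaxation of convexity condition," *IEEE Trans. Automat. Contr.*, 2026.

[7] S. Ivanov and E. Koshkin, "Discrete-time optimal pursuit in reach-avoid games," arXiv:2612.07371, 2026.

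[8] E. Garcia, A. Von Moll, D. W. Casbeer, and M. Pachter, "Strategies for defending a coastline against multiple attackers," *IEEE Conf. Decis. Contr.*, pp. 7319–7324, 2019.

[9] R. Yan, Z. Shi, and Y. Zhong, "Cooperative strategies for two-evader-one-pursuer reach-avoid differential games," *Int. J. Syst. Sci.*, vol. 52, pp. 1894–1912, 2021.

[10] R. Deng, Z. Shi, and Y. Zhong, "Reach-avoid games with two cooperative attackers: Value function and singular surfaces," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 60, pp. 558–573, 2024.

[11] X. Wu, S. Tan, W. Wang, and Z. Han, "Deception in reach-avoid game with unknown heterogeneous attackers speed information," arXiv:2609.06953, 2026.

[12] H. Fu and H. H. Liu, "On the strategies of defending a target against multiple intruders," *AIAA SciTech Forum*, 1861, 2021.

[13] A. Agasti, J. Mohanan, N. Sobanbabu, P. V. Reddy, and B. Bhikkaji, "Real-time Pareto strategy synthesis for single-pursuer multi-evader target guarding under asymmetric information," arXiv:2612.05312, 2026.

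[14] J. V. Breakwell and P. Hagedorn, "Point capture of two evaders in succession," *J. Optim. Theory Appl.*, vol. 27, 1979.

[15] A. A. Chikrii and S. F. Kalashnikova, "Pursuit of a group of evaders by a single controlled object," *Cybernetics*, vol. 23, 1987.

[16] A. A. Belousov, Yu. I. Berdyshev, A. G. Chentsov, and A. A. Chikrii, "Solving the dynamic traveling salesman game problem," *Cybern. Syst. Anal.*, vol. 46, 2010.

[17] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.
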